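# Optimal $\mathcal H$-Consistency Bounds for Top-$k$ Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal $\mathcal H$-consistency bound with respect to the top-$k$ loss for every comp-sum loss $(1-s_y^\alpha)/\alpha$, $\alpha\ge-1$, where $s$ is the softmax output. The result covers every number of classes $n$ and every $2\le k<n$. Mao, Mohri and Zhong (2024a) stated bounds that grow linearly with $k$. For the sum exponential loss, the optimal bound instead decreases with $k$: their $k\sqrt{2\epsilon}$ becomes $\sqrt{2\epsilon/k}$. For generalized cross-entropy, the optimal rate is $\epsilon^{1/2}$ when $\alpha\le1/2$ and $\epsilon^{1-\alpha}$ when $\alpha>1/2$, and we give the exact leading constants. We also find the optimal bounds for four constrained losses, two exactly and two up to absolute constants. Our lower bounds show that several previously stated guarantees fail for $k\ge2$, and our upper bounds replace them.

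## 1. Introduction

A top-$k$ classifier returns $k$ labels and succeeds when the true label is among them. This criterion is natural when classes are numerous or ambiguous, as in image recognition and recommendation. The top-$k$ loss is hard to minimize, so training usually relies on a standard multi-class surrogate.

Which surrogates are Bayes-consistent for this task is fairly well understood (Lapin et al., 2016; Yang and Koyejo, 2020; Thilagar et al., 2022). In particular, Zhu et al. (2023) showed that generalized cross-entropy is consistent for all $k$ and that the mean absolute error is not. Lorieul et al. (2021) analyzed plug-in rules trained with strongly proper losses. For the logistic loss, a plug-in argument and Pinsker's inequality already give a bound free of $k$. What happens for other surrogates?

The closest work is that of Mao, Mohri and Zhong (2024a), continued by Cortes et al. (2024). They stated $\mathcal H$-consistency bounds, in the sense of Awasthi et al. (2022), for four comp-sum losses and four constrained losses. Each is a top-1 bound multiplied by $k$. Is this factor necessary? Does the square-root rate of smooth surrogates for $k=1$ (Mao et al., 2024b) persist for larger $k$?

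This paper answers both questions. Section 3 gives the exact optimal bound for the whole comp-sum family of Mao et al. (2023a), and Section 4 treats constrained losses. The table shows the bounds on the top-$k$ regret when $2\le k\le n/2$ and the surrogate regret $\epsilon$ tends to zero. The notation $\Theta$ hides absolute constants, and a dagger marks a statement that we disprove.

| Loss | Mao et al. (2024a) | Optimal bound |
|---|---|---|
| Sum exponential | $k\sqrt{2\epsilon}$ | $\sqrt{2\epsilon/k}$ |
| Logistic | $k\sqrt{2\epsilon}$ | $\sqrt{2\epsilon}$ |
| Generalized cross-entropy, $\alpha\le\frac12$ | $O(k\sqrt{n^\alpha\epsilon})$ | $\Theta(k^{\alpha/(2-2\alpha)}\sqrt\epsilon)$ |
| Generalized cross-entropy, $\alpha>\frac12$ | $O(k\sqrt{n^\alpha\epsilon})$ † | $\Theta(k^\alpha\epsilon^{1-\alpha})$ |
| Mean absolute error | $kn\epsilon$ † | $1-\frac1k+2\epsilon$ |
| Constrained exponential | $2k\sqrt\epsilon$ † | $\Theta((k\epsilon)^{n/(2n+1)})$ |
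| Constrained squared hinge | $2k\sqrt\epsilon$ † | $\Theta((k\epsilon/n^2)^{1/4})$ |
| Constrained hinge | $k\epsilon$ † | $1-\frac1k+\frac{2\epsilon}n$ |
| Constrained $\rho$-margin | $k\epsilon$ † | $1-\frac1k+\epsilon$ |

We include the logistic loss as a special case and claim no novelty for it. The main work lies in identifying the worst-case score vectors when $\alpha\neq0$. We show that their softmax is either uniform on its support, or uniform apart from one large coordinate.

## 2. Preliminaries

Let $\mathcal X$ be the input space and $[n]$ the label space. Throughout, $2\le k\le n-1$ and
$$M=\min\{k,n-k\},\qquad m=\min\{k-1,n-k\}.$$
Thus $\max\{1,M-1\}\le m\le M$, and in particular $m\ge M/2$.

A hypothesis $h$ assigns to each $x$ a score vector in $\mathbb R^n$. The top-$k$ loss $\ell_k(h,x,y)$ is zero if $y$ is among the $k$ labels with the highest scores and one otherwise, with ties broken by a fixed rule.

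For a loss $\ell$, let $\mathcal E_\ell(h)$ be its expectation and $\mathcal C_\ell(h,x)$ its conditional expectation given $x$. Their infima over a hypothesis set $\mathcal H$ are $\mathcal E^*_\ell(\mathcal H)$ and $\mathcal C^*_\ell(\mathcal H,x)$. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]\ge0$. Our bounds, like those of Mao et al. (2024a), relate the quantities
$$\mathcal R_\ell(h)=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)\big].$$
If the surrogate has zero approximation error, its gap vanishes, and the bounds hold for the estimation errors themselves.

We keep their assumption that $\mathcal H$ is *symmetric and complete*. We use it in the following form: at each $x$, the score vectors of $\mathcal H$ fill $\mathbb R^n$. For constrained losses, they fill the zero-sum hyperplane.

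For a surrogate $\ell(v,y)$, a score vector $v$ and a probability vector $p$, set
$$L^*(p)=\inf_v\sum_yp_y\ell(v,y),\qquad R(p,v)=\sum_yp_y\ell(v,y)-L^*(p).$$
A *configuration* is a triple $(v,S,T)$, where $S$ and $T$ are $k$-subsets of $[n]$ and $\min_{y\in S}v_y\ge\max_{y\notin S}v_y$. Here $S$ is the predicted set and $T$ is a competitor. We write $p(U)=\sum_{y\in U}p_y$.

**Definition.** For $\lambda\ge0$ and $t\in[0,1]$, let
$$K_\ell(\lambda)=\sup_{p,\,(v,S,T)}\big\{\lambda\,(p(T)-p(S))-R(p,v)\big\},\qquad \Psi_\ell(t)=\sup_{\lambda\ge0}\{\lambda t-K_\ell(\lambda)\}.$$
We call $\Psi_\ell$ the *optimal transformation* of $\ell$.

**Lemma 1.** *Let $\mathcal H$ be symmetric and complete, and let $\ell\geq 0$ be continuous in the scores. For every distribution and every $h\in\mathcal H$,*
$$\Psi_\ell\big(\mathcal R_{\ell_k}(h)\big)\le\mathcal R_\ell(h).\tag{1}$$
*Conversely, suppose that (1) always holds with a non-decreasing function $f$ in place of $\Psi_\ell$. If $f$ is convex, then $f\le\Psi_\ell$ on $[0,1)$. Convexity is not needed when $\mathcal H$ contains all measurable functions and $|\mathcal X|\ge2$.*

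This is the usual convexification of a calibration function (Zhang, 2004; Bartlett et al., 2006; Steinwart, 2007; Mao et al., 2023b). Appendix A gives the short proof. The remaining task is to compute $\Psi_\ell$.

Each top-$k$ bound of Mao et al. (2024a) has the form (1), with a convex $f$ that is at least quadratic near zero. Hence, if $\Psi_\ell(t)=o(t^2)$, that bound fails for every symmetric and complete $\mathcal H$.

## 3. $\mathcal H$-Consistency Bounds for Comp-Sum Losses

Let $s_y=e^{v_y}/\sum_{y'}e^{v_{y'}}$. The comp-sum family of Mao et al. (2023a) is
$$\ell^{\rm comp}_\alpha(v,y)=\frac{1-s_y^\alpha}{\alpha},\qquad\alpha\ge-1,$$
with $\ell^{\rm comp}_0(v,y)=-\log s_y$. It contains the sum exponential loss ($\alpha=-1$), the logistic loss ($\alpha=0$), generalized cross-entropy ($0<\alpha<1$) and the mean absolute error ($\alpha=1$). We write $K_\alpha$ and $\Psi_\alpha$ for the associated functions.

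For $\alpha<1$, put $r=1/(1-\alpha)$ and
$$F_a(s)=(s^\alpha+\alpha a)_+^{1/\alpha}.$$
We read this as $se^a$ when $\alpha=0$, and use $0^{1/\alpha}=\infty$ when $\alpha<0$. The map $a\mapsto F_a(s)$ is convex and non-decreasing, and equals $s$ at $a=0$.

Define $c^{\rm flat}_{N,j}(\lambda)$ and $c^{\rm spike}_b(\lambda)$ as the respective solutions $c$ of
$$jF_{\lambda-c}(\tfrac1N)+jF_{-\lambda-c}(\tfrac1N)+(N-2j)F_{-c}(\tfrac1N)=1,\tag{2}$$
$$mF_{\lambda-c}(b)+mF_{-\lambda-c}(b)+(k-1-m)F_{-c}(b)+F_{-c}\big(1-(k+m-1)b\big)=1.\tag{3}$$
Each left side is continuous in $c$ and strictly decreasing wherever it is finite and positive. It is at least one at $c=0$ and at most one at $c=\lambda$. So each solution is unique and lies in $[0,\lambda]$.

**Theorem 2.** *Let $\mathcal H$ be symmetric and complete. The optimal bound (1) for $\ell^{\rm comp}_\alpha$ is determined as follows.*

*(a) If $-1\le\alpha\le0$, then $K_\alpha(\lambda)=c^{\rm flat}_{k+M,M}(\lambda)$.*

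*(b) If $0<\alpha<1$, then*
$$K_\alpha(\lambda)=\max\Big\{\max_{N\in\{2k,\dots,n\}}c^{\rm flat}_{N,k}(\lambda),\ \max_{0\le b\le1/(k+m)}c^{\rm spike}_b(\lambda)\Big\},$$
*where the first term is omitted if $2k>n$.*

*(c) If $\alpha\ge1$, then*
$$\Psi_\alpha(t)=\frac1{\alpha M}\Big(1-\max_{i\in[M]}\frac{i}{(k+i)^\alpha}\Big)\big((m+1)t-m\big)_+.$$

The proof appears in Appendix B. It first eliminates $p$ by a variational identity, and then solves the remaining non-convex problem over the scores. The next subsections make the result explicit for each loss.

### 3.1 Logistic and sum exponential losses

For $-1\le\alpha<0$, let
$$\psi_\alpha(t)=\frac1\alpha\left[\Big(\frac{(1+t)^r+(1-t)^r}2\Big)^{1/r}-1\right],$$
and let $\psi_0(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$.

**Theorem 3.** *For $-1\le\alpha\le0$, we have $\Psi_\alpha\ge(2k)^{-\alpha}\psi_\alpha$, with equality if $2k\le n$. For all $k$ and $n$,*
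$$\Psi_\alpha(t)\sim\frac{r(k+M)^{1-\alpha}}{4M}\,t^2\qquad(t\to0).$$
*In particular, if $\mathcal H$ is symmetric and complete, the sum exponential loss satisfies*
$$k\Big(1-\sqrt{1-\mathcal R_{\ell_k}(h)^2}\Big)\le\mathcal R_{\ell^{\rm comp}_{-1}}(h),\qquad\text{and hence}\qquad\mathcal R_{\ell_k}(h)\le\sqrt{\tfrac2k\,\mathcal R_{\ell^{\rm comp}_{-1}}(h)}.$$

See Appendix C.1 for the proof. With $\psi(t)=1-\sqrt{1-t^2}$, the earlier bound was $k\psi^{-1}(\epsilon)$ and the new one is $\psi^{-1}(\epsilon/k)$. For small $\epsilon$, the gain is a factor $k^{3/2}$.

### 3.2 Mean absolute error loss

For $\alpha=1$, the maximum in Theorem 2(c) occurs at $i=M$.

**Corollary 4.** *If $\mathcal H$ is symmetric and complete, the optimal bound for the mean absolute error is*
$$\mathcal R_{\ell_k}(h)\le\frac m{m+1}+\frac{M(k+M)}{k(m+1)}\,\mathcal R_{\ell^{\rm comp}_1}(h).$$

The additive term gives the exact size of the inconsistency found by Zhu et al. (2023). The earlier proofs for this loss and for generalized cross-entropy bound certain softmax values below by $1/n$. That estimate is guaranteed only for the label ranked first.

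### 3.3 Generalized cross-entropy loss

**Theorem 5.** *(a) Let $0<\alpha\le\frac12$. Then*
$$\Psi_\alpha(t)\ge\frac r2(2M)^{1-r}t^2\ \text{ on }[0,1],\qquad\Psi_\alpha(t)\sim\frac{t^2}{2V}\quad(t\to0),$$
*where, with $J=k+m-1$,*
$$V=2(1-\alpha)\max\left\{k(2k)^{\alpha-1}1_{2k\le n},\ \sup_{0<b\le1/(J+1)}\frac{m\,b^{1-2\alpha}}{Jb^{1-\alpha}+(1-Jb)^{1-\alpha}}\right\}.$$
*Moreover, $\frac18Mk^{r-2}\le V\le2Mk^{r-2}$.*

*(b) Let $\frac12<\alpha<1$. Then*
$$\Psi_\alpha(t)\ge\frac{1-2^{1-r}}{r-1}\,M^{1-r}t^r\ \text{ on }[0,1],\qquad\Psi_\alpha(t)\sim\frac{1-2^{1-r}}{r-1}\,m^{1-r}t^r\quad(t\to0).$$

Appendix C.2 contains the proof. For symmetric and complete $\mathcal H$ and $\epsilon=\mathcal R_{\ell^{\rm comp}_\alpha}(h)$, we obtain
$$\mathcal R_{\ell_k}(h)\le\begin{cases}\sqrt{2(1-\alpha)(2M)^{\alpha/(1-\alpha)}\,\epsilon},&0<\alpha\le\frac12,\\[2pt]2M^\alpha\epsilon^{1-\alpha},&\frac12<\alpha<1.\end{cases}$$
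Since $M\le k$, both bounds are uniform in the number of classes. For the value $\alpha=0.7$ used by Zhang and Sabuncu (2018), the best exponent is $0.3$.

The threshold $r=2$ is the classical one for the uniform convexity of $\ell_r$ norms (Hanner, 1956). Bao and Takatsu (2025) relate moduli of convexity to probability estimation error. Theorem 5 shows that the slower rate is actually incurred by top-$k$ prediction for $k\ge2$, although a square-root bound holds for $k=1$ (Mao et al., 2023a).

## 4. $\mathcal H$-Consistency Bounds for Constrained Losses

A constrained loss (Lee et al., 2004) has the form $\ell(v,y)=\sum_{y'\ne y}\Phi(-v_{y'})$, where $\Phi$ is non-increasing and $\sum_yv_y=0$.

### 4.1 Constrained exponential and squared hinge losses

These losses correspond to $\Phi(u)=e^{-u}$ and $\Phi(u)=(1-u)_+^2$.

**Theorem 6.** *The optimal transformations satisfy*
$$\frac{t^{2+1/n}}{7M}\le\Psi_{\exp}(t)\le\frac{4t^{2+1/n}}M,$$
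$$\frac{t^2}{2M}\Big(\frac{nt}{nt+3}\Big)^2\le\Psi_{\text{sq-hinge}}(t)\le\frac{36t^2}M\Big(\frac{nt}{nt+3}\Big)^2.$$
*The lower bounds hold on $[0,1]$ and the upper bounds on $[0,\frac12]$.*

We prove this in Appendix D.1. By Lemma 1, a surrogate regret $\epsilon$ guarantees a top-$k$ regret of at most
$$(7M\epsilon)^{n/(2n+1)}\qquad\text{and}\qquad\max\big\{(32M\epsilon)^{1/2},\,(32M\epsilon/n^2)^{1/4}\big\},$$
respectively. Both losses are therefore consistent, but neither admits a square-root bound.

### 4.2 Constrained hinge and $\rho$-margin losses

These losses correspond to $\Phi(u)=(1-u)_+$ and $\Phi(u)=\min\{(1-u/\rho)_+,1\}$, $\rho>0$.

**Theorem 7.** *The optimal transformations are*
$$\Psi_{\rm hinge}(t)=\frac{nk}{M(k+M)}\big((m+1)t-m\big)_+,\qquad\Psi_\rho(t)=\frac1M\big((m+1)t-m\big)_+.$$

The proof is given in Appendix D.2. Neither loss is top-$k$ consistent. For the hinge loss, this agrees with the fact that its conditional minimizer identifies only the most likely label (Lee et al., 2004).

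## 5. Conclusion

We determined the optimal top-$k$ bounds for the comp-sum family. Relative to $k=1$, a larger $k$ improves the guarantee when $\alpha<0$, lowers its exponent when $\frac12<\alpha<1$, and destroys consistency when $\alpha\ge1$. The last two effects also occur for constrained losses. We leave open the exact constants in Theorem 6 and the case of bounded scores. The cardinality-aware bounds of Mao et al. (2024a) concern a different target loss, and our counterexamples do not apply to them.

## Appendix A. Proof of Lemma 1 and an averaging lemma

Given a configuration, we write
$$A=S\setminus T,\quad B=T\setminus S,\quad C=S\cap T,\quad D=[n]\setminus(S\cup T),\quad z=1_B-1_A.$$
Then $j:=|A|=|B|\le M$ and $p(T)-p(S)=\langle p,z\rangle$. If $C\ne\emptyset$, then $j\le m$.

Let $\delta(t)$ be the infimum of $R(p,v)$ over all $p$ and all configurations with $\langle p,z\rangle\ge t$. Then $K_\ell(\lambda)=\sup_{t\in[0,1]}\{\lambda t-\delta(t)\}$. It follows that $\Psi_\ell\le\delta$, and that $\Psi_\ell$ dominates every continuous, convex, non-decreasing minorant of $\delta$. We use both facts below.

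**Proof of Lemma 1.** The conditional regret of $\ell_k$ is $\max_Tp(T)-p(S)$, where $S$ is the predicted set. Applying the definition of $K_\ell$ at each $x$ and integrating gives
$$\lambda\mathcal R_{\ell_k}(h)-K_\ell(\lambda)\le\mathcal R_\ell(h).$$
Taking the supremum over $\lambda$ yields (1).

For the converse, take any configuration. Adding $\eta(1_S-k/n)$ to $v$, with $\eta>0$, makes $S$ the predicted set under any tie-breaking rule and preserves the sum of the scores. Using a distribution concentrated on one input and letting $\eta\to0$, we get $f\le\delta$.

If $f$ is convex, it follows that
$$f(\theta t_1+(1-\theta)t_2)\le\theta\delta(t_1)+(1-\theta)\delta(t_2),\qquad\theta\in[0,1].$$
If $\mathcal H$ contains all measurable functions, the same inequality follows from a distribution on two inputs. In both cases $f$ lies below the convex envelope of $\delta$. This envelope is non-negative and vanishes at zero. It therefore has a supporting line of non-negative slope at each point of $[0,1)$, and equals $\Psi_\ell$ there. ∎

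The next lemma is a Jensen-gap bound, of the kind used by Bao and Takatsu (2025). Mao et al. (2024a) modify one pair of labels at a time, whereas here all pairs are modified together.

**Lemma 8.** *Consider a comp-sum or constrained loss, a configuration, and $p$ with $t=\langle p,z\rangle>0$. Match $A$ with $B$, and keep the pairs $(a_i,b_i)$ for which $d_i=p_{b_i}-p_{a_i}>0$. Obtain $\bar p$ by replacing both probabilities in each kept pair by their mean $e_i$. Then there are at most $j$ pairs, $\sum_id_i\ge t$, $\sum_ie_i\le\frac12$, and*
$$R(p,v)\ge L^*(\bar p)-L^*(p).$$

**Proof.** The first three claims are immediate. Since $v_{a_i}\ge v_{b_i}$, we have $\ell(v,a_i)\le\ell(v,b_i)$. Averaging moves mass from $b_i$ to $a_i$, so $\sum_yp_y\ell(v,y)\ge\sum_y\bar p_y\ell(v,y)\ge L^*(\bar p)$. ∎

## Appendix B. Proof of Theorem 2

We describe configurations by their softmax vector $s$ and write $R(p,s)$. When $\alpha>0$, we allow $s$ to have zero entries. This changes neither $K_\alpha$ nor $\delta$, because $R$ is continuous and $(1-\eta)s+\eta/n$ is ordered like $s$.

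Let $\phi(s)=(1-s^\alpha)/\alpha$, or $-\log s$ if $\alpha=0$. For $\alpha<1$, $\phi$ is convex and decreasing, and $\sum_yp_y\phi(s_y)$ is minimized at $s_y\propto p_y^r$. For $\alpha\ne0$, this gives
$$L^*(p)=\frac{1-\|p\|_r}\alpha,\qquad\|p\|_r=\Big(\sum_yp_y^r\Big)^{1/r}.$$

The following lemma is the Gibbs variational principle for a deformed exponential (see Naudts, 2002, for these functions).

**Lemma 9.** *Let $\alpha<1$, and let $s$ be a probability vector, positive if $\alpha\le0$. Put*
$$W_c=\sum_yF_{\lambda z_y-c}(s_y).$$
*If $W_c\le1$, then $\max_p\{\lambda\langle p,z\rangle-R(p,s)\}\le c$. Equality holds if $W_c=1$.*

**Proof.** Set $s'_y=F_{\lambda z_y-c}(s_y)$. Then $\phi(s'_y)\le\phi(s_y)-\lambda z_y+c$, with equality when $s'_y>0$. Since $\sum_ys'_y\le1$ and $\phi$ is decreasing,
$$L^*(p)\le\sum_yp_y\phi(s'_y)\le\sum_yp_y\phi(s_y)-\lambda\langle p,z\rangle+c.$$
If $W_c=1$, the choice $p_y\propto(s'_y)^{1-\alpha}$ makes both inequalities equalities. ∎

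The case $\lambda=0$ is trivial, so we fix $\lambda>0$ in B.1 and B.2.

### B.1 The case $-1\le\alpha\le0$

Put $\beta=-\alpha\in[0,1]$. For real $\mu\in[1,k]$, let $G(\mu,c)$ be the left side of (2) with $j=\mu$ and $N=k+\mu$. Let $c(\mu)$ solve $G(\mu,c)=1$.

**Step 1: $c(\mu)$ is non-decreasing.** Since $\partial_cG<0$, the implicit function theorem reduces this to showing $\partial_\mu G\ge0$ at the solution.

Put $x_\pm=NF_{\pm\lambda-c}(1/N)$ and $x_0=NF_{-c}(1/N)$. Let $\mathbb E_\theta$ denote the average over $x_+,x_-,x_0$ with weights $\theta/2,\theta/2,1-\theta$. For $\theta=2\mu/N$, we have $\mathbb E_\theta x=G=1$. Since $\partial_sF_a(s)=(F_a(s)/s)^{1+\beta}$, we also have
$$N\,\partial_\mu G=x_++x_--x_0-\mathbb E_\theta x^{1+\beta}.$$
It therefore suffices to prove, for every $\theta\in[0,1]$, that
$$(\mathbb E_\theta x)^\beta\,(x_++x_--x_0)\ge\mathbb E_\theta x^{1+\beta}.\tag{4}$$

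By the definition of $F$, we have $x_0^{-\beta}=\frac12(x_+^{-\beta}+x_-^{-\beta})$ if $\beta>0$, and $x_0=\sqrt{x_+x_-}$ if $\beta=0$. Hence $x_0\le\frac12(x_++x_-)$, which proves (4) at $\theta=0$. The left side of (4) is concave in $\theta$ and the right side is affine, so only $\theta=1$ remains.

By homogeneity, take $x_\pm=1\pm u$ with $0\le u<1$. Bernoulli's inequality $(1\pm u)^\beta\le1\pm\beta u$ bounds the right side of (4) by $1+\beta u^2$. The left side is $2-x_0$. Thus we need $x_0\le1-\beta u^2$.

This is clear for $\beta=0$. For $\beta>0$, write $(\beta)_i$ for the rising factorial. Then
$$x_0^{-\beta}=\sum_{i\ge0}\frac{(\beta)_{2i}}{(2i)!}u^{2i}\ge\sum_{i\ge0}\frac{(\beta)_i}{i!}\beta^iu^{2i}=(1-\beta u^2)^{-\beta},$$
because $(\beta+l)/(1+l)\ge\beta$ for $l=i,\dots,2i-1$. This proves (4).

**Step 2: upper bound.** Let $c=c(M)$. We show that $W_c\le1$ for every configuration. This is clear if $j=0$. Otherwise, put
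$$\tau=\max_{y\in B}s_y,\qquad\mu=s(B)/\tau\in[1,j],\qquad N=k+\mu.$$
Every label in $S$ has $s_y\ge\tau$, so $N\tau\le1$.

Let $g(a)=F_a(1)-1$. This function is convex and non-decreasing, with $g(0)=0$, and $F_a(s)-s=s\,g(as^\beta)$. We bound the terms of
$$W_c-1=\sum_ys_y\,g\big((\lambda z_y-c)s_y^\beta\big)$$
separately:

- For $y\in B$, we have $\lambda-c\ge0$ and $s_y\le\tau$. The term is at most $s_y\,g((\lambda-c)\tau^\beta)$.
- For $y\in S$, we have $\lambda z_y-c\le0$ and $s_y\ge\tau$. The term is at most $\tau\,g((\lambda z_y-c)\tau^\beta)$.
- For $y\in D$, the term is non-positive.

Since $j\ge\mu$ and $g$ is non-decreasing, we obtain $W_c-1\le\tau Q(\tau^\beta)$, where
$$Q(\eta)=\mu\,g((\lambda-c)\eta)+\mu\,g((-\lambda-c)\eta)+(k-\mu)\,g(-c\eta).$$
The function $Q$ is convex and $Q(0)=0$. Step 1 gives $c\ge c(\mu)$, so $Q(N^{-\beta})=N(G(\mu,c)-1)\le0$. As $\tau^\beta\le N^{-\beta}$, we get $Q(\tau^\beta)\le0$. Lemma 9 now yields $K_\alpha(\lambda)\le c(M)$.

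**Step 3: lower bound.** Take $j=M$, and let $s$ be uniform on the $k+M$ labels of $S\cup T$. Lemma 9, applied on these labels, gives $p$ supported on $S\cup T$ with $\lambda\langle p,z\rangle-R(p,s)=c(M)$. The positive vectors $(1-\eta)s+\eta/n$ approach this value as $\eta\to0$. ∎

### B.2 The case $0<\alpha<1$

Put $q=1/\alpha>1$ and $c=K_\alpha(\lambda)$. By Lemma 9, the value $\max_p\{\lambda\langle p,z\rangle-R(p,s)\}$ of a configuration is the unique $c'$ with $W_{c'}=1$. By compactness, some configuration has value $c$. Thus $W_c\le1$ for all configurations, with equality exactly for those of value $c$. We call these *extremal*.

Equations (2) and (3), over the ranges in the theorem, are the equations $W_{c'}=1$ of particular configurations. It suffices to show that one of them is extremal.

A vector uniform on $S\cup T$, with $j=1$, has $W_0>1$ by strict convexity. Hence $c>0$. Every configuration has positive mass on $S$, so $W_\lambda<1$ and $c<\lambda$. Since $c>0$, extremal configurations have $j\ge1$.

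Write $f_\pm=F_{\pm\lambda-c}$ and $f_0=F_{-c}$. For $s>0$ and $u=(1+\alpha as^{-\alpha})_+$, differentiation in $s$ gives
$$F_a(s)=su^q,\qquad F_a'(s)=u^{q-1},\qquad F_a''(s)=(1-\alpha)\frac{u^{q-2}(1-u)}s\quad\text{if }u>0.\tag{5}$$
We record three consequences:

- The function $f_+$ is concave and has infinite right derivative at zero.
- The functions $f_0$ and $f_-$ are convex, vanish at zero, and have derivatives in $[0,1]$.
- The differences $f_+-f_0$ and $f_0-f_-$ are non-decreasing.

Start from an extremal configuration. Any modification that does not decrease $W_c$ preserves extremality.

**Step 1: equalizing $B$.** Permute the entries outside $S$ so that the $j$ largest lie in $B$. This does not decrease $W_c$, since $f_+-f_0$ is non-decreasing. Then replace the entries in $B$ by their mean $b$, using the concavity of $f_+$. Now $s_y\ge b$ on $S$, $s_y=b$ on $B$, and $s_y\le b$ on $D$.

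**Step 2: the case $j<k$.** Choose $y_0\in C$. The function $\chi(x)=f_0(b+x)-f_0(b)$ is convex and vanishes at zero, so it is superadditive. It also dominates $f_-(b+x)-f_-(b)$ and $f_0(x)$. We may therefore lower all entries in $S\setminus\{y_0\}$ to $b$ and all entries in $D$ to zero, giving the released mass to $y_0$.

If $j=m$, this is the configuration in (3). Suppose that $j<m$. Then $|C|\ge2$ and $D\ne\emptyset$. Since $W_c=1$ and $f_0(s)\le s$, we have $f_+(b)+f_-(b)\ge2b$.

In $T$, replace a label of $C\setminus\{y_0\}$ by a label of $D$, and give the latter mass $b$. Denote the new vectors by $s'$ and $z'$. The total mass of $s'$ is $\kappa=1+b$. The function
$$Q(\eta)=\sum_yF_{\eta(\lambda z'_y-c)}(s'_y)$$
is convex, with
$$Q(0)=\kappa,\qquad Q(1)=1+f_+(b)+f_-(b)-f_0(b)\ge\kappa.$$
Hence $Q(\kappa^\alpha)\ge\kappa$. The normalized vector $s'/\kappa$ has $W_c=Q(\kappa^\alpha)/\kappa\ge1$. It is thus extremal, and has the same shape with $j+1$ in place of $j$. Repeating this step leads to (3).

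**Step 3: the case $j=k$.** Now $C=\emptyset$ and $2k\le n$. For fixed $b$, the function $W_c$ is convex on the polytope
$$s_y\ge b\ \ (y\in A),\qquad0\le s_y\le b\ \ (y\in D),\qquad s(A)+s(D)=1-kb.$$
We may thus assume that $s$ is a vertex. At a vertex, at most one coordinate is not at one of its bounds.

We have $b>0$. Otherwise one label of $A$ would carry all the mass. Moving a small equal amount to each other label of $A\cup B$ would then increase $W_c$, because $f_+'(0)=\infty$.

If all coordinates are at their bounds, then $s$ is uniform on $N\ge2k$ labels, which is the configuration in (2). It remains to exclude an exceptional coordinate $\sigma$. It lies either in $D$, with $0<\sigma<b$, or in $A$, with $\sigma>b$.

Let $P$ be the number of labels with entry $b$, and put $w=Pb=1-\sigma$. Let $\operatorname{av}$ denote the average over these labels. Define $u_y$ as in (5), with $a=\lambda z_y-c$. Write $u_\sigma$ for its value at the exceptional label, and $u_+,u_0,u_-$ for its values at an entry $b$ with $z_y=1,0,-1$. Then $u_+>1$ and $u_\sigma<1$.

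The perturbation $(\sigma,b)\mapsto(\sigma+\eta,\,b-\eta/P)$ gives a configuration for all small $|\eta|$. So $W_c$ has a local maximum at $\eta=0$, and the first-order condition is
$$u_\sigma^{q-1}=\operatorname{av}(u^{q-1}).\tag{6}$$
In particular $u_\sigma>0$. Dropping the terms with $u_y=0$ leaves a smooth minorant of $W_c$ that agrees with it at $\eta=0$. This minorant also has a local maximum there, so
$$\frac{u_\sigma^{q-2}(1-u_\sigma)}\sigma\le\frac1w\operatorname{av}\big(u^{q-2}(u-1)1_{u>0}\big).\tag{7}$$
We derive a contradiction in each of three cases.

*The exceptional label is in $D$ and $q\ge2$.* All labels of $A\cup B$ have entry $b$. Convexity of $x\mapsto x_+^{q-1}$ gives $u_+^{q-1}+u_-^{q-1}\ge2u_0^{q-1}$, so $\operatorname{av}(u^{q-1})\ge u_0^{q-1}$. But $\sigma<b$ and $u_\sigma>0$ imply $u_0>u_\sigma$. This contradicts (6).

*The exceptional label is in $D$ and $q<2$.* For $u>0$, we have $u^{q-2}(u-1)\le u^q-u^{q-1}$. Extremality gives $w\operatorname{av}(u^q)+\sigma u_\sigma^q=1$. Using this and (6), the average in (7) is at most
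$$1-u_\sigma^{q-1}+\frac\sigma w(1-u_\sigma^q)\le(1-u_\sigma)\Big(1+\frac{2\sigma}w\Big).$$
The left side of (7) is at least $(1-u_\sigma)/\sigma$. Hence $1\le x(1+2x)$ for $x=\sigma/w$. This is impossible, since $x<1/(2k)<1/2$.

*The exceptional label is in $A$.* Put this label into $T$ in place of a label of $B$. The new configuration has $W_c\le1$, so
$$f_0(\sigma)-f_-(\sigma)\le f_+(b)-f_0(b).\tag{8}$$
Set
$$\Lambda=\alpha\lambda,\qquad x_1=\sigma^\alpha-\alpha c-\Lambda=\sigma^\alpha u_\sigma>0,\qquad x_2=b^\alpha-\alpha c.$$
The two sides of (8) are the values at $x_1$ and $x_2$ of $x\mapsto(x+\Lambda)_+^q-x_+^q$. This function is non-decreasing, and strictly increasing on $[0,\infty)$. Hence $x_1\le x_2$, that is,
$$1<\xi:=(\sigma/b)^\alpha\le1+\Lambda/b^\alpha.$$
Since $0<x_1\le x_2\le b^\alpha$, we get
$$\frac{u_+}{u_\sigma}=\xi\,\frac{x_2+\Lambda}{x_1}\ge\xi\Big(1+\frac\Lambda{b^\alpha}\Big)\ge\xi^2.$$
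Equation (6) gives $P\ge(u_+/u_\sigma)^{q-1}$. Therefore
$$P\,u_+/u_\sigma\ge\xi^{2q}.\tag{9}$$

On the other hand, $u_y\le u_+$ for each averaged label. By (6), the average in (7) is thus at most $u_\sigma^{q-1}(1-1/u_+)$, and
$$\frac{1-u_\sigma}{\sigma u_\sigma}\le\frac{u_+-1}{Pb\,u_+}.$$
Moreover, $u_+-1=\alpha(\lambda-c)/b^\alpha\le\alpha(\lambda+c)/b^\alpha=\xi(1-u_\sigma)$. It follows that
$$P\,u_+/u_\sigma\le\xi\sigma/b=\xi^{q+1}.$$
This contradicts (9), because $\xi>1$ and $q>1$. ∎

### B.3 The case $\alpha\ge1$

Here $\alpha R(p,s)=p_{\max}-\sum_yp_ys_y^\alpha$, where $p_{\max}=\max_yp_y$. Put $g_i=i(k+i)^{-\alpha}$ and $g=\max_{i\in[M]}g_i$.

**Lower bound.** Let $t=\langle p,z\rangle$. We may assume that $\Lambda:=t-m(1-t)$ is positive. Since $p(B)\ge t$, we have $p_{\max}\ge t/j$, and the labels outside $B$ have total mass at most $1-t$. We first show that
$$p_{\max}-\max_{y\in S}p_y\ge\Lambda/M.\tag{10}$$
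Let $x=\max_{y\in S}p_y\le1-t$. If $x$ is attained in $C$, then $j\le m$, so $p_{\max}-x\ge\Lambda/m\ge\Lambda/M$. If $x$ is attained in $A$, then $p(B)\ge t+x$, so
$$p_{\max}-x\ge\frac{t-(M-1)x}M\ge\frac\Lambda M.$$
This proves (10).

The vector $s$ is a convex combination of the uniform distributions on its superlevel sets. Each such set $U$ is a subset or a superset of $S$. As $R$ is concave in $s$, it suffices to treat $s$ uniform on such a set $U$.

If $U\subseteq S$, then (10) gives $\alpha R\ge\Lambda/M$. If $U\supseteq S$, let $i=|U\cap B|$. Since $(k+i)^\alpha-i\ge k\ge M$ and $m\ge1$,
$$\alpha R\ge p_{\max}-\frac{ip_{\max}+1-t}{(k+i)^\alpha}\ge\frac{1-g_i}M\Big(t-\frac{M(1-t)}{(k+i)^\alpha-i}\Big)\ge\frac{1-g}M\,\Lambda.$$

**Upper bound.** Let $p$ be uniform on one label $y_0\in S$ and $m$ labels outside $S$, and let $s$ be the point mass at $y_0$. This shows that $\delta(m/(m+1))=0$.

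Next, let $p$ be uniform on $M$ labels outside $S$. Let $s$ be uniform on $S$ together with $i$ of these labels, where $g_i=g$. This shows that $\delta(1)\le(1-g)/(\alpha M)$. Since $\Psi_\alpha$ is convex and non-decreasing, these two points give the matching upper bound. ∎

## Appendix C. Proofs of the explicit bounds for comp-sum losses

We begin with two observations. Let $s$ be the vector underlying (2) or (3), and let $b$ be its common value on $A\cup B$. Either equation can be written as
$$j\big[F_{\lambda-c}(b)+F_{-\lambda-c}(b)-2F_{-c}(b)\big]=\sum_{y:\,s_y>0}\big[s_y-F_{-c}(s_y)\big].\tag{11}$$
Where $0<F_a<\infty$, we have $\partial_aF_a=F_a^{1-\alpha}$ and $\partial_a^2F_a=(1-\alpha)F_a^{1-2\alpha}$. Since $0\le c\le\lambda$, Taylor's formula gives, for fixed $b>0$,
$$c\sim\tfrac12V(s)\lambda^2\quad(\lambda\to0),\qquad V(s)=\frac{2(1-\alpha)\,j\,b^{1-2\alpha}}{\sum_ys_y^{1-\alpha}}.\tag{12}$$

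Second, for $V>0$,
$$K_\alpha(\lambda)\sim\tfrac12V\lambda^2\quad\Longrightarrow\quad\Psi_\alpha(t)\sim\frac{t^2}{2V}.\tag{13}$$
Indeed, $K_\alpha(\lambda)/\lambda$ is positive and non-decreasing, by convexity. For any $\lambda_0>0$, the supremum defining $\Psi_\alpha(t)$ can therefore be restricted to $\lambda\le\lambda_0$ once $t\le K_\alpha(\lambda_0)/\lambda_0$. Comparing $K_\alpha$ with quadratics on $[0,\lambda_0]$ proves (13).

### C.1 Proof of Theorem 3

Step 1 of B.1 gives $K_\alpha\le c^{\rm flat}_{2k,k}$, with equality if $M=k$. By Lemma 9,
$$c^{\rm flat}_{2k,k}(\lambda)=\max_p\{\lambda\langle p,z\rangle-R(p,s)\},$$
where $s$ is uniform on $2k$ labels and $z$ has $k$ entries of each sign.

For this $s$, the regret is convex and permutation invariant in $p$. Subject to $\langle p,z\rangle=t$, it is thus minimized at $p_y=(1+tz_y)/(2k)$, where it equals $(2k)^{-\alpha}\psi_\alpha(t)$. This function of $t$ is continuous, convex and even, so conjugation proves the first claim.

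The asymptotic formula follows from (12) and (13), with $V=2(1-\alpha)M(k+M)^{\alpha-1}$. Finally, $2\psi_{-1}(t)=1-\sqrt{1-t^2}\ge t^2/2$. ∎

### C.2 Proof of Theorem 5

**Global bounds.** Apply Lemma 8. Since $\|\bar p\|_r\le\|p\|_r\le1$ and $\alpha r=r-1$,
$$R\ge\frac{\|p\|_r-\|\bar p\|_r}\alpha\ge\frac{\|p\|_r^r-\|\bar p\|_r^r}{r-1}=\frac1{r-1}\sum_i\Delta_i,$$
where $\Delta_i=(e_i+d_i/2)^r+(e_i-d_i/2)^r-2e_i^r$.

Suppose that $r\le2$. Then $x\mapsto x^{r-2}$ is convex, so Taylor's formula with integral remainder gives $\Delta_i\ge\frac14r(r-1)e_i^{r-2}d_i^2$. By concavity, $\sum_ie_i^{2-r}\le\frac12(2j)^{r-1}$. The Cauchy–Schwarz inequality then yields
$$R\ge\frac r4\,\frac{t^2}{\sum_ie_i^{2-r}}\ge\frac r2(2j)^{1-r}t^2.$$

Suppose that $r>2$. Then $x\mapsto x^{r-1}$ is convex, so $\Delta_i$ is non-decreasing in $e_i\ge d_i/2$. Hence $\Delta_i\ge(1-2^{1-r})d_i^r$, and
$$R\ge\frac{1-2^{1-r}}{r-1}\,j^{1-r}t^r.\tag{14}$$
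Both global bounds follow from $j\le M$.

**Asymptotics for $\alpha\le\frac12$.** The constant $V$ is the supremum of $V(s)$ over the vectors in Theorem 2(b) with $b>0$. Indeed, among flat vectors, $N=2k$ gives the largest value. Thus (12) implies $\liminf_{\lambda\to0}K_\alpha(\lambda)/\lambda^2\ge V/2$.

Conversely, since $1-2\alpha\ge0$, equation (11) gives
$$\frac c{\lambda^2}\le\frac{(1-\alpha)\,j\,F_\lambda(b)^{1-2\alpha}}{\sum_yF_{-\lambda}(s_y)^{1-\alpha}}$$
for small $\lambda$. As $\lambda\to0$, the numerator and denominator converge uniformly in $s$, including at $b=0$. The limiting denominator is at least one. Hence $K_\alpha(\lambda)\sim V\lambda^2/2$, and (13) applies.

It remains to estimate $V$. The denominator in its definition is at least
$$\max\{1,Jb^{1-\alpha}\}\ge(Jb^{1-\alpha})^{2-r}=J^{2-r}b^{1-2\alpha}.$$
So the supremum is at most $mJ^{r-2}\le Mk^{r-2}$. The flat term obeys the same bound, since $\alpha-1\le r-2$. This proves $V\le2Mk^{r-2}$. At $b=(J+1)^{-r}$, the denominator is at most two, which gives
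$$V\ge(1-\alpha)\,m\,(J+1)^{r-2}\ge\tfrac18Mk^{r-2}.$$

**Asymptotics for $\alpha>\frac12$.** Put $\kappa=\frac{1-2^{1-r}}{r-1}m^{1-r}$. By (14) with $j=m$, for every $b$,
$$c^{\rm spike}_b(\lambda)\le\widetilde K(\lambda):=\sup_{t\ge0}\{\lambda t-\kappa t^r\}.$$
The function $\widetilde K$ is a positive multiple of $\lambda^{1/\alpha}$, and $1/\alpha<2$. The finitely many flat terms are $O(\lambda^2)$ by (12). Theorem 2(b) therefore gives $K_\alpha\le\widetilde K$ near zero. Taking $\lambda=\kappa rt^{r-1}$ shows that $\Psi_\alpha(t)\ge\kappa t^r$ for small $t$.

For the reverse inequality, take $j=m$ and $y_0\in C$. Let $p$ equal $t/m$ on $B$, zero on $A\cup D$, and $t/(2m)$ on $C\setminus\{y_0\}$, with the remaining mass on $y_0$. Obtain $\bar p$ by averaging $p$ over $A\cup B$, and take $s_y\propto\bar p_y^{\,r}$. For small $t$, this is a configuration with $\langle p,z\rangle=t$. Since $s$ is constant on $A\cup B$, and both norms below tend to one,
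$$\Psi_\alpha(t)\le R(p,s)=\frac{\|p\|_r-\|\bar p\|_r}\alpha\sim\frac{\|p\|_r^r-\|\bar p\|_r^r}{r-1}=\kappa t^r.\qquad∎$$

## Appendix D. Proofs of the bounds for constrained losses

The conditional error of a constrained loss is $\sum_y(1-p_y)\Phi(-v_y)$.

### D.1 Proof of Theorem 6

Put $\Sigma(p)=\sum_y(1-p_y)^{-1}=n+\sum_yp_y/(1-p_y)$. The AM–GM and Cauchy–Schwarz inequalities give
$$L^*_{\exp}(p)=n\prod_y(1-p_y)^{1/n},\qquad L^*_{\text{sq-hinge}}(p)=\frac{n^2}{\Sigma(p)}.$$
The minimizers have $e^{v_y}$, respectively $1+v_y$, proportional to $(1-p_y)^{-1}$. Both infima are zero if $p$ is a point mass.

**Lower bounds.** Apply Lemma 8, and let $\pi=2\sum_ie_i\in[t,1]$. The unpaired labels have total mass $1-\pi$. Using $\prod_i(1-x_i)\ge1-\sum_ix_i$ and $e_i\le\frac12$, we get
$$\prod_y(1-\bar p_y)\ge\pi\Big(1-\frac\pi2\Big)^2\ge\frac t4,\qquad\Sigma(\bar p)\le n+2\pi+\frac{1-\pi}\pi\le n+\frac2t.$$
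Also, $\sum_id_i^2\ge t^2/M$.

For the exponential loss, AM–GM gives
$$\frac{L^*(p)}{L^*(\bar p)}=\prod_i\Big(1-\frac{d_i^2}{4(1-e_i)^2}\Big)^{1/n}\le1-\frac1{4n}\sum_id_i^2.$$
Hence $R\ge(t/4)^{1/n}\,t^2/(4M)\ge t^{2+1/n}/(7M)$, since $n\ge3$.

For the squared hinge loss,
$$\Sigma(p)-\Sigma(\bar p)=\sum_i\frac{d_i^2}{2(1-e_i)(1-p_{a_i})(1-p_{b_i})}\ge\frac{t^2}{2M}.$$
Therefore
$$R\ge\frac{n^2}{\Sigma(\bar p)}-\frac{n^2}{\Sigma(\bar p)+t^2/(2M)}\ge\frac{t^2}{2M}\cdot\frac{n^2}{(n+3/t)^2}.$$

Both lower bounds are convex and non-decreasing in $t$. For the second, note that it is a multiple of the square of the non-negative convex function $t^2/(nt+3)$. They therefore bound the optimal transformations from below.

**Upper bounds.** Let $0<t\le\frac12$ and $y_0\in S$. Let $p$ put mass $1-t$ on $y_0$ and mass $t/m$ on each of $m$ labels outside $S$. The set $S$ then has top-$k$ regret $t$.

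Let $\tilde p$ put mass $1-t$ on $y_0$ and $t/(n-1)$ on every other label, and let $v$ be the minimizer for $\tilde p$. This vector is largest at $y_0$ and constant elsewhere. Hence $S$ is a top-$k$ set of $v$, and $R(p,v)=L^*(\tilde p)-L^*(p)$. Note that $m-t\ge M/4$.

For the exponential loss, use $1-x\le-\log x$ and $x\le-\log(1-x)\le x/(1-x)$ to get
$$R\le L^*(\tilde p)\log\frac{L^*(\tilde p)}{L^*(p)}\le t^{1/n}\Big[(n-1)\log\Big(1-\frac t{n-1}\Big)-m\log\Big(1-\frac tm\Big)\Big]\le\frac{t^{2+1/n}}{m-t}\le\frac{4t^{2+1/n}}M.$$

For the squared hinge loss,
$$0\le\Sigma(p)-\Sigma(\tilde p)\le\frac t{1-t/m}-t\le\frac{4t^2}M,\qquad\Sigma(\tilde p)\ge n-1+\frac1t\ge\frac{n+3/t}3.$$
Substituting these into $R\le n^2(\Sigma(p)-\Sigma(\tilde p))/\Sigma(\tilde p)^2$ gives the stated bound. ∎

### D.2 Proof of Theorem 7

**Hinge loss.** Put $u_y=(1+v_y)_+$, so that $\sum_yu_y\ge n$. Every top-$k$ set of $v$ is a top-$k$ set of the probability vector $s=u/\sum_yu_y$. The conditional error satisfies
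$$\sum_y(1-p_y)u_y\ge n\big(1-\langle p,s\rangle\big).$$
For any probability vector $s$, equality holds at $v_y=ns_y-1$. Thus both $L^*$ and $\delta$ are $n$ times their counterparts for the mean absolute error. The claim follows from Theorem 2(c).

**$\rho$-margin loss.** The largest score is non-negative and is attained at some $y_0\in S$. Hence the conditional error is at least $1-p_{y_0}$. For any $y_0\in S$, equality holds at $v_y=\rho(n1_{y=y_0}-1)$.

So $L^*(p)=1-p_{\max}$, and the least regret compatible with $S$ is $p_{\max}-\max_{y\in S}p_y$. Inequality (10) gives the lower bound on $\Psi_\rho$. The two distributions at the end of B.3 give $\delta(m/(m+1))=0$ and $\delta(1)\le1/M$. Convexity and monotonicity of $\Psi_\rho$ yield the matching upper bound. ∎
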